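# Which Eigenvalues Can a Network Bootstrap Reproduce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a nonparametric network bootstrap can recover the distribution of the $k$th largest adjacency eigenvalue for every fixed $k$, including the eigenvalues which the linking function does not account for. For dense networks the answer is decided by the exponent $\alpha$ in the neighbourhood assumption of Nowakowicz (2024), where $1/\alpha$ acts as the dimension of the latent space. If $\alpha\ge1/2$, these remaining eigenvalues are asymptotically normal rather than Tracy–Widom, and a single two-sided kernel bootstrap is consistent for all non-degenerate eigenvalues. If $\alpha<1/2$, no procedure is consistent for the second eigenvalue throughout the model, even when the linking function is known. We also show that the usual one-sided kernel estimator can inflate eigenvalues by a constant factor at every admissible bandwidth, and we determine how many are affected in a block model.

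## 1 Introduction

A bootstrap which generates whole networks can be applied to any statistic, but its guarantees cover few of them. Nowakowicz (2024) estimates link probabilities by kernel smoothing in a codegree distance, resamples nodes and redraws links. That paper proves consistency for U-statistics and examines eigenvalues by simulation, with mixed results. For a rank-one linking function, 1000 nodes and density 0.25, the 95% intervals in its Table 1 have coverage 95.9% for $\lambda_1$ and zero for $\lambda_3$ and $\lambda_{10}$.

These are different kinds of statistic. If the linking function has $r$ positive eigenvalues, then $\lambda_1,\dots,\lambda_r$ are of order $n$ and, after rescaling, estimate them. The following ones are of order $\sqrt n$ and lie at the edge of the spectrum of the noise. We call them *edge eigenvalues*. Their first-order size involves counts of arbitrarily large subgraphs, so results on motif densities do not reach them. Since $r$ is unknown, a researcher does not know in advance which kind a given $\lambda_k$ is. Can one bootstrap be valid for both?

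This paper makes three contributions. The first is a positive answer when the latent space has dimension at most two. We show that the edge eigenvalues are asymptotically linear in the latent types and identify their influence function. We then prove that smoothing over both ends of a link gives a bootstrap consistent for both kinds of eigenvalue. It needs no knowledge of $r$, no finite-rank assumption and no bandwidth condition beyond that of Nowakowicz (2024).

The second contribution is that two is the exact limit. In any higher dimension the edge eigenvalues can be determined by a few unusually well-connected nodes, and then no method can estimate their distribution.

The third concerns the default estimator, which smooths over one end of a link and then symmetrises. It is uniformly consistent, but it retains enough of the observed noise to create spurious eigenvalues. For block models we count them.

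Throughout, link probabilities stay away from zero and one, and bandwidths are deterministic. We do not cover sparse networks or cross-validated bandwidths, and we do not claim to explain the particular simulation figures above.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2 Related literature

### 2.1 Network bootstrap

Green and Shalizi (2022) and Levin and Levina (2019) prove distributional consistency for motif densities and U-statistics. The closest resampling result for eigenvalues is that of Lunde and Sarkar (2023), who justify subsampling for the nonzero eigenvalues of a finite-rank linking function. They allow sparsity, but that result does not include edge eigenvalues. Bickel and Sarkar (2016) and Lei (2016) use Tracy–Widom limits with parametric bootstrap corrections. Their matrices are centred and standardised under a fitted block model, which removes the effect we study.

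The codegree distance is from Auerbach (2022), and smoothing over one end of a link goes back to Zhang, Levina, and Zhu (2017). The two-sided kernel estimator appears as an alternative in Nowakowicz (2024), where it is simulated but not analysed.

### 2.2 Eigenvalue fluctuations

For $k\le r$, limit laws are given by Koltchinskii and Giné (2000), Chatterjee and Huang (2024) and Aalipur (2026). The first part of our Theorem 1 belongs to this literature, and we include it because we need its bootstrap version. We know of no earlier limit law or bootstrap result for the edge eigenvalues of a latent space model with heterogeneous variances.

When the variances of the entries are fixed, a regular spectral edge has Tracy–Widom fluctuations (Alt et al. 2020). In our model the variances depend on the random types. A transition between Gaussian and extreme-value behaviour is known for Wigner matrices with a random diagonal (Lee and Schnelli 2016) and for covariance matrices with a random population (Kwak, Lee, and Park 2021). These are the closest analogues of our threshold, although they do not address estimation. Eigenvalues created by single high-degree nodes are studied by Alt, Ducatez, and Knowles (2021).

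### 2.3 Other

We rely on the theory of the quadratic vector equation in Ajanki, Erdős, and Krüger (2019), whose boundedness argument we adapt, and on the local law of Erdős, Krüger, and Schröder (2020). Our identity (A.2) is a form of the variational principle of Lehner (1999). The non-backtracking argument follows the strategy of Benaych-Georges, Bordenave, and Knowles (2020), and the finite-rank reduction in Theorem 4 is standard (Benaych-Georges and Nadakuditi 2011). Theorem 3 is related to the failure of the bootstrap for a sample maximum (Bickel and Freedman 1981).

## 3 Model: setup, definitions and the bootstrap procedure

### 3.1 Setup

The unobserved types $\xi_1,\dots,\xi_n$ are i.i.d. from a distribution $F$ on a space $\mathcal X$. Given the types, the links $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $h(\xi_i,\xi_j)$, and $A_{ii}=0$. The linking function $h$ is symmetric and measurable. This is the model of Nowakowicz (2024) with constant density, which we absorb into $h$.

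We write $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ for the eigenvalues and put $s=h(1-h)$. The means and variances define the operators
$$Tf(x)=\int h(x,y)f(y)\,dF(y),\qquad Sf(x)=\int s(x,y)f(y)\,dF(y).$$
Let $r\le\infty$ be the number of positive eigenvalues of $T$. We denote them by $\mu_1\ge\mu_2\ge\dots$, with normalised eigenfunctions $\phi_k=T\phi_k/\mu_k$.

### 3.2 Distances and linking function estimators

We use two distances between types, the first of which we assume measurable:
$$d_S(x,y)=\sup_t|h(x,t)-h(y,t)|,\qquad d(x,y)=\|T(h(x,\cdot)-h(y,\cdot))\|_{L^2(F)}.$$
The codegree distance $d_{ij}=d(\xi_i,\xi_j)$ is estimated through
$$\hat d_{ij}^2=\frac1n\sum_t\Big(\frac1n\sum_l A_{tl}(A_{il}-A_{jl})\Big)^2.$$
Given a kernel $K$ and a bandwidth $b_n$, let $\Omega_{it}$ be proportional to $K(\hat d_{it}^2/b_n)$, with $\sum_t\Omega_{it}=1$. The *one-sided* and *two-sided* estimators are
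$$\hat h^{(1)}_{ij}=\frac12\left(\frac{(\Omega A)_{ij}}{1-\Omega_{ij}}+\frac{(\Omega A)_{ji}}{1-\Omega_{ji}}\right),\qquad \hat h^{(2)}_{ij}=\frac{(\Omega A\Omega^\top)_{ij}}{1-(\Omega\Omega^\top)_{ij}}.$$
They are called HK1 and HK2 in Nowakowicz (2024).

### 3.3 The bootstrap procedure

1. Compute an estimator $\hat h$.
2. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$.
3. Form $A^*$ by linking each pair $i<j$ independently with probability $\hat h_{I_iI_j}$.

We write $P^*$ and $E^*$ for probability and expectation given the data.

**Definition 1.** The bootstrap is *consistent for $\lambda_k$* if
$$\sup_t\big|P^*\big(\lambda_k(A^*)-E^*\lambda_k(A^*)\le t\big)-P\big(\lambda_k(A)-E\lambda_k(A)\le t\big)\big|\xrightarrow{p}0.$$

This is the centring used in Theorem 3 of Nowakowicz (2024). As in that theorem, we exclude degenerate cases.

**Definition 2.** An index $k\le r$ is *regular* if $\mu_k$ is simple and $\phi_k^2$ is not a.s. constant. An index $k>r$ is *regular* if $S1$ is not a.s. constant.

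### 3.4 The spectral edge

**Definition 3.** An *edge triple* consists of a number $\tau$ and functions $m,u$, bounded between positive constants, such that
$$\frac1m+Sm=\tau,\qquad u=m^2\,Su,\qquad \int u\,dF=1.$$
We set $\psi=u/m$.

The noise spectrum ends near $\tau\sqrt n$. One may think of $u$ as the share of an edge eigenvector carried by each type. If $S1$ is a constant $v$, then $\tau=2\sqrt v$, $m=2/\tau$ and $u=1$.

## 4 Main results

**Assumption 1.** There are constants $c_0,\alpha>0$ such that:

- **1.1** $c_0\le h\le1-c_0$.
- **1.2** $F\{y:d_S(x,y)<\delta\}\ge c_0\delta^{1/\alpha}$ for all $x\in\mathcal X$ and $\delta\in(0,1]$.
- **1.3** $K$ is non-negative, Lipschitz and compactly supported, with $K(0)>0$.
- **1.4** $b_n\to0$ and $b_n(n/\log n)^{\alpha/(1+2\alpha)}\to\infty$.

Parts 1.2–1.4 are the assumptions of Nowakowicz (2024) at constant density, with 1.2 in the form used in that paper's proofs. A Lipschitz linking function with uniform types on $[0,1]^p$ has $\alpha=1/p$. A block model satisfies 1.2 for every $\alpha$.

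### 4.1 Limiting distributions

**Theorem 1.** *Let Assumptions 1.1–1.2 hold with $\alpha\ge1/2$, and fix $k$.*

1. *If $k\le r$ and $\mu_k$ is simple, then $(\lambda_k(A)-n\mu_k)/\sqrt n\xrightarrow{d}N\big(0,\mu_k^2\operatorname{Var}\phi_k^2(\xi_1)\big)$.*
2. *There is a unique edge triple, and if $k>r$ then*
$$\lambda_k(A)=\tau\sqrt n-\int u(x)h(x,x)\,dF(x)+\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(\xi_i)-E\psi(\xi_i)\big)+o_{L^1}(1).$$
*Moreover, $\operatorname{Var}\psi(\xi_1)>0$ if and only if $S1$ is not a.s. constant.*

**Remark.** The expansion does not involve $k$, so the edge eigenvalues move together. Their common Gaussian fluctuation has order one, which exceeds the Tracy–Widom scale $n^{-1/6}$. The operator $T$ may have infinitely many negative eigenvalues.

### 4.2 Consistency of the two-sided bootstrap

**Theorem 2.** *Let Assumption 1 hold with $\alpha\ge1/2$. For every fixed regular $k$, the bootstrap based on $\hat h^{(2)}$ is consistent for $\lambda_k$, and $\lambda_k(A^*)/\lambda_k(A)\xrightarrow{p}1$.*

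**Corollary 1.** *In the setting of Theorem 2, let $q^*_p$ be the $p$th quantile of $\lambda_k(A^*)-E^*\lambda_k(A^*)$. The interval $[\lambda_k(A)-q^*_{1-p/2},\ \lambda_k(A)-q^*_{p/2}]$ contains $E\lambda_k(A)$ with probability tending to $1-p$.*

The interval has length of order $\sqrt n$ when $k\le r$ and of order one when $k>r$. The researcher does not need to know which case applies.

### 4.3 The threshold is sharp

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and $k\ge2$. Let $\hat J_n$ be any sequence of distribution functions computed from $A$. There is a distribution $F$, not depending on $n$, such that $h(x,y)=xy$ satisfies Assumptions 1.1–1.2, the index $k$ is regular, and*
$$\limsup_n P\Big(\inf_{a\in\mathbb R}\sup_t\big|\hat J_n(t-a)-P(\lambda_k(A)\le t)\big|\ge c_k\Big)>0,$$
*where $c_k>0$ depends only on $k$.*

The infimum over $a$ shows that no recentring helps. The result applies to subsampling and analytic approximations as well as to bootstraps. Together, Theorems 2 and 3 show that **a procedure consistent for every regular eigenvalue of every model satisfying Assumptions 1.1–1.2 exists if and only if $\alpha\ge1/2$.**

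For intuition, suppose that the types within $\delta$ of the best-connected type have mass $\delta^{1/\alpha}$. The nearest sampled type is then at distance about $n^{-\alpha}$. This source of variation exceeds the $n^{-1/2}$ variation of an average exactly when $\alpha<1/2$.

### 4.4 The one-sided bootstrap

Suppose there are finitely many types, each with positive probability and with distinct functions $h(x,\cdot)$. On the null space of $T$ consider the quadratic form
$$\mathcal Q(f)=\int\Big(\frac5m-\tau\Big)f^2\,dF.$$

**Theorem 4.** *Let Assumption 1 hold for such a block model. Suppose that $\mathcal Q$ is non-degenerate on $\ker T$ and has $N$ negative eigenvalues there. For the bootstrap based on $\hat h^{(1)}$:*

1. *If $r<k\le r+N$, there is $c>0$ such that $P\big(\lambda_k(A^*)\ge(1+c)\lambda_k(A)\big)\to1$.*
2. *For every other regular $k$, the conclusions of Theorem 2 hold.*

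Thus $N=0$ if $T$ is invertible or if $\tau m<5$ for every type. Rare, well-connected types can violate the second condition.

**Example.** Let $h(x,y)=xy$, with type $0.6$ having probability $\pi$ and type $0.2$ otherwise. Write $s_{11}=s(0.2,0.2)=0.0384$ and $s_{12}=s(0.2,0.6)=0.1056$.

As $\pi\to0$ we have $m(0.6)\to\infty$. Otherwise, along a subsequence, Definition 3 would give $m(0.2)\to s_{11}^{-1/2}$ and $1/m(0.6)\to(2s_{11}-s_{12})/\sqrt{s_{11}}<0$. Meanwhile $\tau$ and $1/m$ stay bounded, $\tau$ stays away from zero, and the unit vector spanning $\ker T$ concentrates its squared mass on the rare type.

Hence $N=1$ for small $\pi$. The one-sided bootstrap then overstates $\lambda_2$ at every admissible bandwidth, while the two-sided bootstrap is consistent.

## 5 Conclusion and Extensions

One bootstrap can reproduce both kinds of eigenvalue when the latent dimension is at most two, and no method can do so in general beyond that. Two uniformly consistent estimators can produce different spectra, and for spectral statistics our results favour smoothing over both ends of a link.

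An extension to sparse networks along our lines would need a sparse version of the local law in Appendix A.6. The case of constant $S1$ and the behaviour of cross-validated bandwidths also remain open.

## References

- Aalipur, B. 2026. "Distributional Limits for Eigenvalues of Graphon Kernel Matrices." arXiv:2601.04584.
- Ajanki, O., L. Erdős, and T. Krüger. 2019. *Quadratic Vector Equations on Complex Upper Half-Plane*. Memoirs of the AMS 261. arXiv:1506.05095.
- Alt, J., R. Ducatez, and A. Knowles. 2021. "Extremal eigenvalues of critical Erdős–Rényi graphs." *Annals of Probability* 49.
- Alt, J., L. Erdős, T. Krüger, and D. Schröder. 2020. "Correlated random matrices: band rigidity and edge universality." *Annals of Probability* 48.
- Anderson, G., A. Guionnet, and O. Zeitouni. 2010. *An Introduction to Random Matrices*. Cambridge University Press.
- Auerbach, E. 2022. "Identification and Estimation of a Partially Linear Regression Model Using Network Data." *Econometrica* 90.
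- Benaych-Georges, F., C. Bordenave, and A. Knowles. 2020. "Spectral radii of sparse random matrices." *Annales de l'IHP, Probabilités et Statistiques* 56.
- Benaych-Georges, F., and R. R. Nadakuditi. 2011. "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices." *Advances in Mathematics* 227.
- Bickel, P. J., and D. A. Freedman. 1981. "Some Asymptotic Theory for the Bootstrap." *Annals of Statistics* 9.
- Bickel, P. J., and P. Sarkar. 2016. "Hypothesis testing for automated community detection in networks." *Journal of the Royal Statistical Society B* 78.
- Chatterjee, A., and J. Huang. 2024. "Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs." arXiv preprint.
- Erdős, L., T. Krüger, and D. Schröder. 2020. "Cusp universality for random matrices I: local law and the complex Hermitian case." *Communications in Mathematical Physics* 378. arXiv:1809.03971.
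- Green, A., and C. R. Shalizi. 2022. "Bootstrapping exchangeable random graphs." *Electronic Journal of Statistics* 16.
- Kato, T. 1949. "On the upper and lower bounds of eigenvalues." *Journal of the Physical Society of Japan* 4.
- Koltchinskii, V., and E. Giné. 2000. "Random matrix approximation of spectra of integral operators." *Bernoulli* 6.
- Kwak, J., J. O. Lee, and J. Park. 2021. "Extremal eigenvalues of sample covariance matrices with general population." *Bernoulli* 27.
- Lee, J. O., and K. Schnelli. 2016. "Extremal eigenvalues and eigenvectors of deformed Wigner matrices." *Probability Theory and Related Fields* 164.
- Lehner, F. 1999. "Computing norms of free operators with matrix coefficients." *American Journal of Mathematics* 121.
- Lei, J. 2016. "A goodness-of-fit test for stochastic block models." *Annals of Statistics* 44.
- Levin, K., and E. Levina. 2019. "Bootstrapping networks with latent space structure." arXiv:1907.10821.
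- Lunde, R., and P. Sarkar. 2023. "Subsampling sparse graphons under minimal assumptions." *Biometrika* 110.
- Nowakowicz, K. 2024. "Nonparametric Network Bootstrap." Working paper.
- Zhang, Y., E. Levina, and J. Zhu. 2017. "Estimating network edge probabilities by neighbourhood smoothing." *Biometrika* 104.

## List of notation

- $c,C$: positive constants which do not depend on $n$ and may change between lines.
- w.o.p.: with probability at least $1-n^{-D}$, for every $D$ and all sufficiently large $n$.
- $|v|$: Euclidean norm. $\|M\|$, $\|M\|_F$, $\|M\|_*$: operator, Frobenius and nuclear norms.
- $\langle f\rangle$, $\|f\|_2$: mean and root mean square under the relevant probability measure, which is uniform for vectors.
- $\mathbf P=(h(\xi_i,\xi_j))_{i,j}$, including the diagonal.
- $\varepsilon_n=\sqrt{\log n/n}$ and $\kappa=n^{-0.51}$.

## A Appendix: proofs

### A.1 Properties of the two-sided estimator

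**Lemma A.1.** *Under Assumption 1 with $\alpha\ge1/2$, almost surely:*

1. *$\max_{i,j}|\hat d_{ij}-d_{ij}|=O(\varepsilon_n)$.*
2. *$\max_{i,j}|\hat h^{(2)}_{ij}-\mathbf P_{ij}|\to0$.*
3. *Uniformly over $I_1,\dots,I_n$, the matrix $(\hat h^{(2)}_{I_iI_j})$ equals $\Omega_I\mathbf P\Omega_I^\top+R$, where $\Omega_I$ is row-stochastic, $\|R\|=o(\sqrt n)$ and $\|R\|_*=O(n^{3/4})$.*

*Proof.* Each concentration bound below holds simultaneously for all indices with probability $1-O(n^{-2})$, so the Borel–Cantelli lemma applies.

By Hoeffding's inequality, $(A^2)_{it}/n$ is within $C\varepsilon_n$ of $\int h(\xi_i,y)h(\xi_t,y)\,dF(y)$ for $i\ne t$. Hence $\hat d_{ij}$ is within $C\varepsilon_n$ of $\tilde d_{ij}$, the empirical $L^2$ norm of $T(h(\xi_i,\cdot)-h(\xi_j,\cdot))$. Bernstein's inequality gives $|\tilde d_{ij}^2-d_{ij}^2|\le C(d_{ij}\varepsilon_n+\varepsilon_n^2)$, which proves part 1.

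Put $\omega=b_n^{1/(2\alpha)}$. Assumption 1.4 says that $\varepsilon_n=o(b_n\omega)$, and $\alpha\ge1/2$ gives $b_n\le\omega$. Therefore
$$1/\omega=o(n^{1/4}),\qquad \zeta:=\varepsilon_n/\sqrt{b_n}=o(\omega^{3/2}).$$
Let $K_{it}=K(d_{it}^2/b_n)$. Since $x\mapsto K(x^2)$ is Lipschitz, $|K(\hat d_{it}^2/b_n)-K_{it}|\le C\zeta$. Since $d\le d_S$, Assumption 1.2 and Chernoff's bound give $\sum_tK_{it}\ge cn\omega$.

The $i$th row of $\Omega$ is thus $(1+o(1))(p_i+q_i)$, where $p_i=K_{i\cdot}/\sum_tK_{it}$ depends only on the types, and
$$|p_i|^2\le\frac C{n\omega},\qquad |q_i|\le\frac{C\zeta}{\omega\sqrt n}=o\big(\sqrt{\omega/n}\big).$$
Let $W=A-\mathbf P$. We have the standard bound $\|W\|\le C\sqrt n$. Hoeffding's inequality, given the types, yields $|p_i^\top Wp_j|\le C\sqrt{\log n}/(n\omega)$. Bounding the terms containing a $q$ by the operator norm, we find that all entries of $\Omega W\Omega^\top$ are $o(n^{-1/2})$.

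By definition,
$$\hat h^{(2)}=\Omega\mathbf P\Omega^\top+\Omega W\Omega^\top+Z,\qquad Z_{ij}=\hat h^{(2)}_{ij}(\Omega\Omega^\top)_{ij}\in\Big[0,\frac C{n\omega}\Big].$$
Let $\Omega_I$ consist of rows $I_1,\dots,I_n$ of $\Omega$, and put $Z_I=(Z_{I_iI_j})$. Then $R=\Omega_IW\Omega_I^\top+Z_I$ has entries $o(n^{-1/2})$, so $\|R\|=o(\sqrt n)$. Also
$$\|R\|_*\le\|W\|\,\|\Omega_I\|_F^2+\sqrt n\,\|Z_I\|_F\le C\sqrt n/\omega.$$
This proves part 3.

For part 2, note that $\Omega_{it}>0$ implies $d_{it}=o(1)$. It remains to show that small $d$ implies small $d_S$, which we do following Auerbach (2022) and Nowakowicz (2024). By Assumption 1.2, a 2-Lipschitz function on $(\mathcal X,d_S)$ with small $L^2$ norm has small supremum norm. For $f=h(x,\cdot)-h(y,\cdot)$, both $f$ and $Tf$ are 2-Lipschitz. If $\|Tf\|_2=d(x,y)$ is small, then so are $\|Tf\|_\infty$, then $\|f\|_2^2=Tf(x)-Tf(y)$, and finally $\|f\|_\infty=d_S(x,y)$. ∎

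**Lemma A.2.** *Under Assumption 1.2 with $\alpha\ge1/2$ and $r<\infty$, we can write $\mathbf P=\mathbf P_0-\mathbf P_1-\mathbf P_2$ with positive semidefinite terms such that $\operatorname{rank}\mathbf P_0\le r$, $\operatorname{rank}\mathbf P_1\le Cn^{1/5}$ and $\max_{i,j}|(\mathbf P_2)_{ij}|\le Cn^{-1/10}$. The same holds for $\Omega_I\mathbf P\Omega_I^\top$ whenever $\Omega_I$ is row-stochastic.*

*Proof.* Let $h_+(x,y)=\sum_{j\le r}\mu_j\phi_j(x)\phi_j(y)$, which defines $\mathbf P_0$. The kernel $h_-=h_+-h$ is $d_S$-Lipschitz in each argument and defines a positive semidefinite operator. Testing it against normalised indicators of shrinking balls shows that it is positive semidefinite on every finite set of points.

Hence $h_-(x,y)=\Phi(x)\cdot\Phi(y)$ for a map $\Phi$ into a Hilbert space, with $|\Phi(x)-\Phi(y)|^2\le Cd_S(x,y)$. By packing, $\mathcal X$ has a $\delta$-net with at most $C\delta^{-2}$ points. Take $\delta=n^{-1/10}$, and split $\Phi$ into its projection on the span of the images of these points and a remainder. The remainder has squared norm at most $C\delta$. The two Gram matrices are $\mathbf P_1$ and $\mathbf P_2$. Multiplication by $\Omega_I$ and $\Omega_I^\top$ preserves all the stated properties. ∎

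### A.2 The location of the edge

A *profile* is a probability space with a symmetric kernel $s$ and a function $a$ such that $0<s_0\le s\le1/4$ and $|a|\le1$. We again write $S$ for its operator. By Result 1 in Appendix A.6, the equation
$$1/g=z-a-Sg,\qquad \operatorname{Im}z>0>\operatorname{Im}g,\tag{A.1}$$
has a unique solution $g(z,x)=\int(z-t)^{-1}\nu_x(dt)$. Let $\tau$ be the right endpoint of the support of $\nu=\langle\nu_x\rangle$.

**Lemma A.3.** *Given $s_0,c_1>0$, there are $\delta_0,L>0$ with the following property. Suppose that for all $x$ and $\delta\in[\delta_0,1]$ the set*
$$\{y:|a(x)-a(y)|+\|s(x,\cdot)-s(y,\cdot)\|_2\le\delta\}$$
*has measure at least $c_1\delta^2$. Then $|g|\le L$, and there are functions $m,u$ with values in $[1/L,L]$ such that*
$$a+1/m+Sm=\tau,\qquad u=m^2Su,\qquad\langle u\rangle=1.$$
*These equations determine $(\tau,m,u)$. For any $f$ bounded between positive constants,*
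$$\langle u(a+1/f+Sf)\rangle-\tau=\Big\langle\frac{u(f-m)^2}{m^2f}\Big\rangle.\tag{A.2}$$

*Proof.* The imaginary part of (A.1) gives $|\operatorname{Im}g|\ge s_0|g|^2\langle|\operatorname{Im}g|\rangle$, so $\|g\|_2^2\le1/s_0$. Therefore $|1/g(y)|\le|1/g(x)|+C\delta$ on the displayed set.

If $|g(x)|>1/\delta_0$ at some $x$, then for every $\delta\in[\delta_0,1]$ we have $|g|\ge c/\delta$ on a set of measure $c_1\delta^2$. This forces $\|g\|_2^2\ge c\log(1/\delta_0)$, a contradiction for small $\delta_0$. So $g$ is bounded, and by Result 1 the measures $\nu_x$ have a common support.

As real $z$ decreases to $\tau$, the function $g(z)$ increases to a limit $m\ge1/4$. By (A.1) the convergence is uniform and $a+1/m+Sm=\tau$. For $z>\tau$, the positive function $p=-\partial_zg$ satisfies $p=g^2(1+Sp)$. Thus $(gSg)(p/g)\le p/g$, and Schur's test gives $\|gSg\|\le1$ on $L^2$. Hence $\|mSm\|\le1$.

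Suppose the inequality were strict. Since $S$ maps $L^2$ into the bounded functions, $1-m^2S$ would be invertible on the bounded functions. The implicit function theorem would then continue $g$ analytically across $\tau$, with real values on the real line. This contradicts $\tau\in\operatorname{supp}\nu$.

So $mSm$ has norm one, and its kernel lies between positive constants. It therefore has a simple eigenvalue one, with an eigenfunction $\psi$ lying between positive constants. Take $u=m\psi$, normalised.

Identity (A.2) follows from $\langle uS(f-m)\rangle=\langle u(f-m)/m^2\rangle$. Applying it in both directions to two triples shows that they have the same $\tau$ and $m$, and hence the same $u$. ∎

**Lemma A.4.** *Let a profile on $n$ equally weighted points satisfy Lemma A.3, with triple $(\tau',m',u')$. Let $\tau\in\mathbb R$, let $m,u$ be vectors with entries between positive constants, and put*
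$$e=a+1/m+Sm-\tau,\qquad e'=Su-u/m^2.$$
*If $\|e\|_\infty$, $\|e'\|_\infty$ and $|\langle u\rangle-1|$ are at most $\epsilon\le1/2$, then*
$$\|m'-m\|_\infty\le C\epsilon^{1/2},\qquad\|u'-u\|_2\le C\epsilon^{1/4},\qquad|\tau'-\tau-\langle ue\rangle|\le C\epsilon^{5/4}.$$

*Proof.* Let $\Delta=m'-m$. Identity (A.2), and the same calculation with $u$ in place of $u'$, give
$$\langle u'e\rangle-(\tau'-\tau)=\Big\langle\frac{u'\Delta^2}{m'^2m}\Big\rangle,\qquad \langle u\rangle(\tau'-\tau)-\langle ue\rangle=\Big\langle\frac{u\Delta^2}{m^2m'}\Big\rangle+\langle e'\Delta\rangle\ge-C\epsilon^2.$$
Consequently
$$\langle ue\rangle-C\epsilon^2\le\tau'-\tau\le\langle u'e\rangle\tag{A.3}$$
and $\|\Delta\|_2^2\le C\epsilon$. The equation $1/m'-1/m=\tau'-\tau-e-S\Delta$ now gives the first bound.

For $y=u/u'$, the equation for $u'$ yields
$$\frac1{2n^2}\sum_{i,j}s_{ij}u_i'u_j'(y_i-y_j)^2=\langle u^2/m'^2\rangle-\langle uSu\rangle\le C\epsilon^{1/2}.$$
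So $y$ has variance $O(\epsilon^{1/2})$. Since $\langle u'y\rangle=1+O(\epsilon)$, the second bound follows. Inserting it into (A.3) gives the third. ∎

We say that a real symmetric random matrix $H$ *has* a given profile on $n$ points if its entries on and above the diagonal are independent, $EH=\operatorname{diag}(a)$, $\operatorname{Var}H_{ij}=s_{ij}/n$ and $|H_{ij}-EH_{ij}|\le n^{-1/2}$. Write $G(z)=(z-H)^{-1}$.

**Lemma A.5.** *Let $H$ have a profile satisfying Lemma A.3, with edge $\tau'$. Let $Q=Q_0-Q_1-Q_2+R$ be deterministic and symmetric, with $Q_0,Q_1,Q_2$ positive semidefinite and*
$$\operatorname{rank}Q_0\le r,\quad\operatorname{rank}Q_1\le Cn^{0.2},\quad\operatorname{tr}Q_2\le Cn^{0.4},\quad\|R\|\le\frac1{2L},\quad\|R\|_*\le Cn^{1/4}.$$
*Then for fixed $k>r$ we have $|\lambda_k(H+Q)-\tau'|\le2\kappa$ w.o.p.*

*Proof.* We use Results 1 and 2. The square-root behaviour of $\nu$ gives $\int|z-t|^{-2}\nu(dt)\le C\kappa^{-1/2}$ when $\operatorname{Re}z\ge\tau'+\kappa$. Apply the local law with $\operatorname{Im}z=n^{-10}$ and use $\lambda_1(H)\le\tau'+n^{-0.6}$. For deterministic unit vectors and real $z\in[\tau'+\kappa,\tau'+1]$, we obtain
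$$|y^\top(G(z)-\operatorname{diag}g(z))y'|\le n^{-1/3}\quad\text{w.o.p.}\tag{A.4}$$

*Upper bound.* Split $R=R_+-R_-$ into positive and negative parts, and take $z=\tau'+\kappa$. Applying (A.4) to all pairs of eigenvectors of $R_+$ gives
$$\|R_+^{1/2}G(z)R_+^{1/2}\|\le L\|R\|+n^{-1/3}\operatorname{tr}R_+<1.$$
So $\lambda_1(H+R_+)<z$, and interlacing gives $\lambda_k(H+Q)<z$.

*Lower bound.* Let $\Pi$ project on the eigenvectors of $H$ with eigenvalues at least $\tau'-\kappa$. Rigidity gives $\operatorname{rank}\Pi\ge cn\kappa^{3/2}=cn^{0.235}$. The local law gives, for a deterministic unit vector $y$,
$$y^\top\Pi y\le5\kappa\,|\operatorname{Im}y^\top G(\tau'+\kappa+i\kappa)y|\le C\kappa^{3/2}.$$
With $Q_3=Q_2+R_-$, it follows that $\operatorname{tr}(\Pi Q_3)\le Cn^{0.4}\kappa^{3/2}$. So at most $Cn^{0.145}$ eigenvalues of $\Pi Q_3\Pi$ exceed $\kappa$.

Consider the vectors in the range of $\Pi$ which are orthogonal to the corresponding eigenvectors and lie in $\ker Q_1$. They form a subspace of dimension at least $cn^{0.235}-Cn^{0.2}\ge k$. On this subspace $H+Q\succeq\tau'-2\kappa$. ∎

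### A.3 Proofs of Theorems 1 and 2 and Corollary 1

We treat the original and bootstrap networks together. Each is a network $A'$ on an i.i.d. sample $x_1,\dots,x_n$ from a population $(F_n,h_n)$. The population is either $(F,h)$ or the uniform distribution on the observed nodes with $h_n=\hat h^{(2)}$.

In the second case, probabilities refer to $P^*$ along a fixed data sequence. We choose one which satisfies Lemma A.1 and the laws of large numbers for the types used below. These hold almost surely by Hoeffding's inequality. In both cases $h_n$ is uniformly within $o(1)$ of $h$ evaluated at the underlying types. Write $\mathbf P'=(h_n(x_i,x_j))$.

**Edge eigenvalues.** Fix $\varsigma\in(0,1/2)$ and add independent uniform signs $\pm\varsigma$ to the diagonal of $A'$. This changes each eigenvalue by at most $\varsigma$. Given the sample, the resulting matrix divided by $\sqrt n$ equals $H+\mathbf P'/\sqrt n$, where $H$ has the *sample profile*
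$$s_{ij}=\mathbf P'_{ij}(1-\mathbf P'_{ij})\ \ (i\ne j),\qquad s_{ii}=\varsigma^2,\qquad a_i=-\mathbf P'_{ii}/\sqrt n.$$
The *population profile* has kernel $s_n=h_n(1-h_n)$, operator $S_n$ and $a=0$.

In either profile, the distance in Lemma A.3 is at most the $d_S$-distance between the underlying types plus $o(1)$. Since $\alpha\ge1/2$, balls of radius $\delta$ have $F$-measure at least $c_0\delta^2$. Hoeffding's inequality, applied to each centre and to finitely many dyadic radii, transfers this bound to the sample and the resample. The constant it gives does not depend on $\delta_0$.

Thus Lemma A.3 applies to the population, and w.o.p. to the sample. Call the two triples $(\tau_n,m_n,u_n)$ and $(\tau',m',u')$, and put $\psi_n=u_n/m_n$. In particular, the triple of Definition 3 exists and is unique.

Let $k>r$. By Lemmas A.1 and A.2, Lemma A.5 applies to $Q=\mathbf P'/\sqrt n$. Hence w.o.p.
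$$|\lambda_k(A')-\sqrt n\,\tau'|\le\varsigma+o(1).\tag{A.5}$$

Next apply Lemma A.4 to the sample profile, with $\tau_n$ and the vectors $m_n(x_i)$, $u_n(x_i)$. Hoeffding's inequality permits $\epsilon=n^{-1/2}\log n$ w.o.p. This gives $\tau'=\tau_n+\langle ua\rangle+V+o(n^{-1/2})$, where
$$V=\frac1{n^2}\sum_{i,j}u_n(x_i)\big[s_n(x_i,x_j)m_n(x_j)-S_nm_n(x_i)\big].$$
The summand has mean zero in $x_j$. Because $m_nS_nu_n=\psi_n$, its mean in $x_i$ is $\psi_n(x_j)-\int\psi_n\,dF_n$. By the Hoeffding decomposition, $V$ is the average of these last terms plus $O_{L^2}(1/n)$.

All quantities are polynomially bounded on the exceptional events. Letting $n\to\infty$ and then $\varsigma\to0$, we obtain
$$\lambda_k(A')=\sqrt n\,\tau_n-\int u_n(x)h_n(x,x)\,dF_n+\frac1{\sqrt n}\sum_i\Big(\psi_n(x_i)-\int\psi_n\,dF_n\Big)+o_{L^1}(1).\tag{A.6}$$
For the original network this is the expansion in Theorem 1.

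If $\psi$ is constant, then $mSm=1$ as a function, so $m=2/\tau$ and $S1$ is constant. The converse follows from uniqueness and the example after Definition 3.

For the bootstrap, apply Lemma A.4 once more, now to the population profile with $\tau$, $m(\xi_i)$, $u(\xi_i)$ and $\epsilon=o(1)$. It gives $\tau_n\to\tau$ and $\operatorname{Var}_{F_n}\psi_n\to\operatorname{Var}_F\psi$.

**Eigenvalues with $k\le r$.** Partition $\mathcal X$ into finitely many cells of small $d_S$-diameter. Then $h$ is uniformly close to a step kernel, whose eigenvalues are continuous in the cell probabilities. Also $\|A'-\mathbf P'\|\le C\sqrt n$ w.o.p.

It follows that, for fixed $j$, the population eigenvalue $\mu_{n,j}$ tends to $\mu_j$, and $\lambda_j(A')/n$ lies in any fixed neighbourhood of $\mu_j$ w.o.p. Here $\mu_j=0$ for $j>r$.

Let $\mu_k$ be simple, and let $\phi$ be the normalised $k$th population eigenfunction, so $|\phi|\le1/\mu_{n,k}$. Put $v_i=\phi(x_i)/\sqrt n$ and $\Delta=|v|^2-1$. The residual $w=A'v/n-\mu_{n,k}v$ has $E|w|^2=O(1/n)$, and $|w|+|\Delta|=o(1)$ w.o.p. The Hoeffding decomposition gives
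$$v^\top A'v/n=\mu_{n,k}(1+2\Delta)+O_{L^2}(1/n).$$
Dividing by $|v|^2$ and applying Result 4, we find
$$\frac{\lambda_k(A')-n\mu_{n,k}}{\sqrt n}=\frac{\mu_{n,k}}{\sqrt n}\sum_i\big(\phi(x_i)^2-1\big)+o_{L^1}(1).\tag{A.7}$$

In the bootstrap population, $(\phi_k(\xi_i))_i$ is an approximate eigenvector with residual $o(1)$ in $L^2(F_n)$. The spectral gap shows that it is within $o(1)$ of $\pm\phi$. Both are bounded, so $\operatorname{Var}_{F_n}\phi^2\to\operatorname{Var}_F\phi_k^2$.

**Conclusion.** The summands in (A.6) and (A.7) are bounded, so the central limit theorem applies. The remainders vanish in $L^1$, so we may centre at the means. For regular $k$, the original and bootstrap statistics therefore have the same non-degenerate normal limit, and the ratio of their leading terms tends to one. Pólya's theorem gives Theorem 2, and convergence of quantiles gives Corollary 1. ∎

### A.4 Proof of Theorem 3

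**Construction.** Let $\mathcal X=[x_0,1/2]$ for a small $x_0\le1/4$, and put $\delta(x)=1/2-x$. Let $F_0$ give mass $1-x_0^2$ to $x_0$, and spread mass $x_0^2$ over $\mathcal X$ with density proportional to $\delta(x)^{1/\alpha-1}$.

Fix $\gamma\in(\alpha,1/2)$. Let $p_k=P(\mathrm{Poisson}(1)\ge k)$, which is less than $e^{-1}$. Choose $\Lambda$ with $P(\mathrm{Poisson}(\Lambda)\ge k)\ge1-p_k/2$. Choose integers $n_l$ with $n_{l+1}\ge2^{n_l}$ and $\Lambda\sum_ln_l^{2\gamma-1}\le x_0^2$.

For $\theta\in\{1,\Lambda\}^{\mathbb N}$, let $F_\theta$ have an atom of mass $\theta_l/n_l$ at $1/2-n_l^{-\gamma}$ for every $l$, with the remaining mass proportional to $F_0$. Since $F_\theta\ge F_0/2$, Assumptions 1.1–1.2 hold for $h(x,y)=xy$. Here $r=1$ and $S1$ is strictly increasing, so $k$ is regular.

Since $1/\alpha>2$, all the $F_\theta$ are dominated by one finite measure which integrates $\delta^{-2}$. Moreover $\int x^2\delta^{-2}\,dF_\theta\le C_\alpha x_0^2$, with $C_\alpha$ independent of $x_0$.

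Let $\delta_{(1)}\le\delta_{(2)}\le\dots$ be the ordered values of $\delta(\xi_i)$. We prove the next lemma after using it.

**Lemma A.6.** *If $x_0$ is small enough, there are numbers $\tau_\theta$ such that, with probability tending to one uniformly in $\theta$, either $\delta_{(1)}<n^{-\gamma}$ or*
$$c\,\delta_{(1)}\le\tau_\theta-\lambda_k(A)/\sqrt n\le\delta_{(k)}\log n.$$

*Proof of Theorem 3.* Take $n=n_l$ and $\gamma'\in(\alpha,\gamma)$. With probability $1-o(1)$, the only sampled types with $\delta\le n^{-\gamma'}$ are copies of the $l$th atom. Their number is asymptotically Poisson with mean $\theta_l$.

Put $w_n=n^{1/2-\gamma}\log n$. By Lemma A.6, up to events of probability $o(1)$, the gap $\sqrt n\,\tau_\theta-\lambda_k(A)$ lies in $[0,w_n]$ when there are at least $k$ copies. It exceeds $2w_n$ when there are none.

For a distribution $J$, let $\mathcal C(J)$ be the largest mass it gives to a closed interval of length $w_n$. Uniformly in the other coordinates of $\theta$, the law of $\lambda_k(A)$ has
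$$\mathcal C\ge1-p_k/2-o(1)\ \text{ if }\theta_l=\Lambda,\qquad\mathcal C\le1-p_k+o(1)\ \text{ if }\theta_l=1.$$
The functional $\mathcal C$ is shift-invariant and changes by at most twice the Kolmogorov distance. Consider the test which reports $\theta_l=\Lambda$ when $\mathcal C(\hat J_n)>1-3p_k/4$. For large $l$, it is correct whenever the error in the theorem is less than $c_k:=p_k/10$.

Changing $\theta_l$ from $1$ to $\Lambda$ produces a distribution at least $1-2\Lambda/n$ times the original. For large $l$, the new law of $A$ is therefore at least $e^{-3\Lambda}$ times the old one. So the two error probabilities of any test sum to at least $e^{-3\Lambda}$.

Draw the $\theta_l$ independently and uniformly. At $n=n_l$, the probability in the theorem has average at least $e^{-3\Lambda}/2$ for all large $l$. By the reverse Fatou lemma, its upper limit is positive for some fixed $\theta$. ∎

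To prove Lemma A.6 we condition on the types and put $X=(A-E[A\mid\xi])/\sqrt n$. Its diagonal is zero. Its other entries are bounded by $n^{-1/2}$ and have variances $s_{ij}/n$, where $s_{ij}=s(\xi_i,\xi_j)\le\xi_i\xi_j$. Write $(\bar Sf)_i=n^{-1}\sum_js_{ij}f_j$ and $\eta=n^{-1/2}\log n$.

**Lemma A.7.** *Let $f$ depend only on the types, with $0<f_i\le M:=Cn^\gamma$ and $\langle\xi^2f^2\rangle\le1/100$. With conditional probability $1-O(n^{-10})$,*
$$\lambda_1(X)\le\max_i\big(1/f_i+(\bar Sf)_i\big)+C\eta.$$

*Proof.* Put $Y_{ij}=\sqrt{f_if_j}\,X_{ij}$, which is uniformly $o(1)$. Define a matrix on ordered pairs of distinct nodes by $\mathcal B_{(i,j),(j,l)}=Y_{jl}\mathbf 1\{l\ne i\}$, with all other entries zero. We first bound its spectral radius.

The quantity $E\|\mathcal B^\ell\|_F^2$ is at most $n\sum|E\prod Y|$. The sum is over closed walks of $2\ell$ steps which can backtrack only at times $0$ and $\ell$, and the product is over their steps. Only walks which use each of their edges at least twice contribute. In such a walk, all but at most two vertices have two distinct neighbours, and hence are visited at least twice.

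We have $|EX_{ij}^p|\le\xi_i\xi_jn^{-p/2}$ for $p\ge2$. After extracting $n^{-\ell}$, a non-exceptional vertex $i$ visited $t$ times contributes at most $\xi_i^2f_i^2M^{t-2}$. An exceptional one contributes at most $M^t$. Summing over the labellings of a walk with $v\le\ell+1$ vertices gives at most
$$CM^4n^{-\ell}(n/100)^vM^{2\ell-2v}.$$
Take $\ell=\lceil5\log n\rceil$. Result 3, with $j=\ell+1-v$, gives
$$E\|\mathcal B^\ell\|_F^2\le Cn^2M^2\,25^{-\ell}\sum_{j\ge0}\Big(\frac{100(2\ell)^6M^2}n\Big)^j=O(n^{-10}).$$
Thus the spectral radius of $\mathcal B$ is below one with the stated probability.

For $t\in[0,1]$ define the symmetric matrix $D(t)$ by
$$D(t)_{ij}=-\frac{tY_{ij}}{1-t^2Y_{ij}^2}\ \ (i\ne j),\qquad D(t)_{ii}=1+\sum_j\frac{t^2Y_{ij}^2}{1-t^2Y_{ij}^2}.$$
Suppose $D(t)y=0$ with $y\ne0$, and set $\chi_{ij}=(y_j-tY_{ij}y_i)/(1-t^2Y_{ij}^2)$. Then $\sum_jtY_{ij}\chi_{ij}=y_i$ and $\chi_{ij}+tY_{ij}\chi_{ji}=y_j$. So $\chi\ne0$ and $\chi=t\mathcal B\chi$, which is impossible. Since $D(0)=I$, continuity shows that $D(1)$ is positive definite.

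Multiply $D(1)$ on both sides by $\operatorname{diag}(f^{-1/2})$, and note that $\langle f^2\rangle\le C$ because $\xi_i\ge x_0$. The off-diagonal entries become $-X_{ij}+O(f_if_jn^{-3/2})$, an error of operator norm $O(n^{-1/2})$. The diagonal entries become $1/f_i+\sum_jX_{ij}^2f_j+O(M/n)$. By Hoeffding's inequality these equal $1/f_i+(\bar Sf)_i+O(\eta)$, and the claim follows. ∎

*Proof of Lemma A.6.* For $t\in[0,1/2]$ put
$$q_t(x)=\frac1{\delta(x)\big(1-t(1/2+x)\big)}\in\Big[\frac1{\delta(x)},\frac2{\delta(x)}\Big].$$
The map $t\mapsto\int x^2q_t\,dF_\theta/\int xq_t\,dF_\theta$ is continuous from $[0,1/2]$ to itself. Let $t$ be a fixed point, and set $\beta=(\int xq_t\,dF_\theta)^{1/2}$ and $m=q_t/\beta$.

Since $s(x,y)=xy-x^2y^2$, we have $Sm(x)=\beta(x-tx^2)$. With $\tau=\tau_\theta:=Sm(1/2)$, this gives $1/m+Sm=\tau$. Also $2x_0\le\beta^2\le C$, so $m$ is comparable to $1/\delta$ and $\int x^2m^2\,dF_\theta\le2C_\alpha x_0$. Choose $x_0$ so that this is at most $1/500$.

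By uniform integrability and Chebyshev's inequality, the following hold with probability tending to one uniformly in $\theta$:
$$\langle\xi^2m^2\rangle\le1/400,\qquad\max_i|1/m_i+(\bar Sm)_i-\tau|\le\eta,\tag{A.8}$$
where $m_i=m(\xi_i)$. The second bound involves only the two averages $\langle\xi m\rangle$ and $\langle\xi^2m\rangle$. Condition on types satisfying (A.8) and $\delta_{(1)}\ge n^{-\gamma}$, so that $\eta=o(\delta_{(1)})$.

Since $E[A\mid\xi]=\xi\xi^\top-\operatorname{diag}(\xi_i^2)$ and $k\ge2$,
$$\lambda_k(X)-n^{-1/2}\le\lambda_k(A)/\sqrt n\le\lambda_1(X).$$

*Upper bound on $\lambda_1(X)$.* Let $\sigma=\min_i1/m_i$ and define $1/f_i=1/m_i-\sigma\xi_i$. Then $m_i\le f_i\le2m_i$ and $f_i-m_i\le2\sigma\xi_im_i^2$. Hence $(\bar S(f-m))_i\le\sigma\xi_i/200$. By Lemma A.7, the event
$$\mathcal E=\{\lambda_1(X)\le\tau-c\delta_{(1)}\}$$
has probability $1-O(n^{-10})$.

*Lower bound on $\lambda_k(X)$.* For a set $U$ of at most $k$ nodes, let $X^U$ be $X$ with those rows and columns deleted. Put $G^U=(\tau-X^U)^{-1}$ if $\lambda_1(X^U)\le\tau-c\delta_{(1)}$, and $G^U=0$ otherwise. Then $\|G^U\|\le Cn^\gamma$. Write $G=G^\emptyset$ and $\bar g_j=EG_{jj}$. On $\mathcal E$, the restriction of $G$ to the complement of $U$ differs from $G^U$ by a matrix of rank at most $k$.

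For $i\in U$, let $X_i$ be the $i$th column of $X$ restricted to the complement of $U$. It is independent of $G^U$. On $\mathcal E$, the Schur complement formula shows that the diagonal entries of $(G_{UU})^{-1}$ are
$$\Sigma_i^U=(\tau-X_i^\top G^UX_i)\mathbf 1_{\mathcal E}.$$
With $J=\langle\xi(m-\bar g)_+\rangle$, the preceding facts and (A.8) give
$$E\Sigma_i^U=\tau-(\bar S\bar g)_i+O(n^{\gamma-1})\le1/m_i+\xi_iJ+C\eta.\tag{A.9}$$

For $U=\{i\}$ we have $G_{ii}\Sigma_i^U=\mathbf 1_{\mathcal E}$, so Cauchy–Schwarz gives $\bar g_i\,E\Sigma_i^U\ge P(\mathcal E)^2$. Therefore $1/\bar g_i\le1/m_i+\xi_iJ+C\eta$, which implies
$$(m_i-\bar g_i)_+\le m_i^2(\xi_iJ+C\eta).$$
Multiplying by $\xi_i$ and averaging gives $J\le J/400+C\eta$. So $J\le C\eta$.

Finally, let $U$ contain the $k$ nodes with the smallest $\delta(\xi_i)$. Interlacing applied to $G$ gives $\tau-\lambda_k(X)\le\operatorname{tr}(G_{UU})^{-1}=\sum_{i\in U}\Sigma_i^U$ on $\mathcal E$. By (A.9), this non-negative sum has mean at most $C\delta_{(k)}$. Markov's inequality completes the proof. ∎

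### A.5 Proof of Theorem 4

We may take $\alpha\ge1/2$, since increasing $\alpha$ weakens Assumption 1.4. Label the types $1,\dots,q$, with probabilities $\pi_a$ and counts $n_a$. Let $W=A-E[A\mid\xi]$, and let $\Omega_0$ be the matrix which averages within types. It suffices to argue along subsequences on which the convergences below hold almost surely.

**The estimator.** Distinct types have $d>0$, by the proof of Lemma A.1. By part 1 of that lemma, $\Omega$ eventually vanishes between different types. Within type $a$,
$$\Omega_{it}=n_a^{-1}\big(1+O(\varepsilon_n^2/b_n)\big)=n_a^{-1}\big(1+O(n^{-1/2-c})\big).$$
Also $(\Omega A)_{ij}=(1-\Omega_{ij})\mathbf P_{ij}+(\Omega W)_{ij}$. We have $\|(\Omega-\Omega_0)W\|=O(n^{-c})$, and dividing the entries of $\Omega W$ by $1-\Omega_{ij}$ changes it by $O(n^{-1/2})$ in Frobenius norm. Thus
$$\hat h^{(1)}=\mathbf P+\tfrac12(\Omega_0W+W\Omega_0)+R,\qquad\|R\|=O(n^{-c}).$$
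The entries of $\Omega_0W$ are $O(\varepsilon_n)$, so $\hat h^{(1)}$ is uniformly consistent. This is all that Appendix A.3 requires of the estimator, except in (A.5). Resampling multiplies $\|R\|$ by at most the largest multiplicity of a node, which is at most $\log^2n$ w.o.p.

**Reduction to finite rank.** Let $\bar W_{aj}$ be the average of $W_{tj}$ over nodes $t$ of type $a$. Let $U$ have the $2q$ columns
$$y_a(i)=\frac{\mathbf 1\{\xi_{I_i}=a\}}{\sqrt{n\pi_a}},\qquad y'_a(i)=\sqrt{\pi_a}\,\bar W_{aI_i}.$$
With $\tilde T_{ab}=\sqrt{\pi_a\pi_b}\,h(a,b)$, we have, up to an error of operator norm $o(n^{-1/2})$,
$$\frac{\mathbf P'}{\sqrt n}=U\Theta U^\top,\qquad\Theta=\begin{pmatrix}\sqrt n\,\tilde T&I/2\\ I/2&0\end{pmatrix}.$$

Computing means and variances gives
$$\sum_{j:\xi_j=b}\bar W_{aj}\bar W_{a'j}\xrightarrow{p}\mathbf 1\{a=a'\}\frac{\pi_bs(a,b)}{\pi_a},\qquad\frac1{\sqrt n}\sum_{j:\xi_j=b}\bar W_{aj}\xrightarrow{p}0.$$
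By Hoeffding's inequality, resampling changes these sums by $o(1)$ w.o.p.

Let $H$, $\tau'$ and $m'$ be as in Appendix A.3. Lemma A.4 shows that $\tau'\to\tau$ and that $m'$ is uniformly close to $m$. For real $z\in(\tau',\tau'+1]$, identity (A.2) with $f=g(z)$, followed by (A.1), gives $\|g(z)-m'\|_\infty\le C(z-\tau')^{1/2}$. Therefore, by (A.4), for $z\in[\tau'+\kappa,\tau'+1]$ we have w.o.p.
$$\Gamma:=U^\top G(z)U=\begin{pmatrix}\operatorname{diag}m&0\\0&\operatorname{diag}Sm\end{pmatrix}+O\big(\sqrt{z-\tau'}\big)+o(1).$$

**Counting eigenvalues.** For small $z-\tau'$, the matrix $\Gamma$ is positive definite. The number of eigenvalues of $H+U\Theta U^\top$ above $z$ equals the number of eigenvalues of $\Gamma^{1/2}\Theta\Gamma^{1/2}$ above one. This in turn is the number of negative eigenvalues of $\Gamma^{-1}-\Theta$.

The lower right block of $\Gamma^{-1}-\Theta$ is positive definite. Up to an error $O(\sqrt{z-\tau'})+o(1)$, its Schur complement is
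$$\operatorname{diag}\Big(\frac1m-\frac{Sm}4\Big)-\sqrt n\,\tilde T=\frac14\operatorname{diag}\Big(\frac5m-\tau\Big)-\sqrt n\,\tilde T.$$
The block on the range of $\tilde T$ has $r$ negative eigenvalues and an inverse of order $n^{-1/2}$. Eliminating it leaves $\mathcal Q/4+o(1)$ on $\ker\tilde T$. Since $\mathcal Q$ is non-degenerate, the count is $r+N$ both at $z=\tau'+\kappa$ and at $z=\tau'+c$, for a small constant $c>0$.

For $r<k\le r+N$ we conclude that $\lambda_k(A^*)/\sqrt n\ge\tau+c-o(1)$, whereas $\lambda_k(A)/\sqrt n\xrightarrow{p}\tau$. This proves part 1.

For $k>r+N$, interlacing and rigidity give
$$\tau'-\kappa\le\lambda_{k+2q}(H)\le\lambda_k(H+U\Theta U^\top)\le\tau'+\kappa.$$
This establishes (A.5), and the rest of Appendix A.3 gives part 2. ∎

### A.6 Useful results

We state the cited results in the special cases used above. The numbering in Results 1 and 2 follows the arXiv versions.

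**Result 1** (Ajanki, Erdős, and Krüger 2019, Theorems 2.1, 2.4 and 2.6). *For every profile, (A.1) has a unique bounded solution at each $z$. It has the form $g(z,x)=\int(z-t)^{-1}\nu_x(dt)$, with probability measures $\nu_x$ on $[-2,2]$. If $|g|\le L$ on the upper half-plane, the $\nu_x$ have bounded, mutually comparable densities. These densities are comparable to $\sqrt{\tau-t}$ on $[\tau-c,\tau]$. The constants depend only on $s_0$ and $L$.*

**Result 2** (Erdős, Krüger, and Schröder 2020, Theorem 2.5 and Corollaries 2.6 and 2.8). *Let $H$ have a profile with $|g|\le L$ and edge $\tau'$. The following hold w.o.p., uniformly given $s_0$ and $L$.*

- *Local law. For $\epsilon>0$, deterministic unit vectors $y,y'$, and $z$ with $\operatorname{Im}z>0$ and $\tau'+n^{-0.6}\le\operatorname{Re}z\le|z|\le4$,*
$$|y^\top(G(z)-\operatorname{diag}g(z))y'|\le n^\epsilon\Big(\frac1n\int\frac{\nu(dt)}{|z-t|^2}\Big)^{1/2}.$$
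- *Rigidity. No eigenvalue exceeds $\tau'+n^{-0.6}$. For $t\in[\tau'-c,\tau')$, the $\lceil n\nu((-\infty,t))\rceil$th smallest eigenvalue is within $n^{-0.6}$ of $t$.*

**Result 3** (Füredi–Komlós bound; Anderson, Guionnet, and Zeitouni 2010, Lemma 2.1.23, and the Catalan bound when $v=\ell+1$). *Up to relabelling, there are at most $4^\ell(2\ell)^{6(\ell+1-v)}$ closed walks of $2\ell$ steps on $v$ vertices which use each of their edges at least twice.*

**Result 4** (Kato–Temple inequality; Kato 1949). *Let $M$ be symmetric, let $v$ be a unit vector and put $q=v^\top Mv$. If $\lambda$ is the only eigenvalue of $M$ in $(q-c,q+c)$ and $|Mv-qv|<c$, then $|\lambda-q|\le|Mv-qv|^2/c$.*
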